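# Sparse Filtered Expectile Screening and the Computational Price of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many outliers in the covariates and the response a fast joint screening procedure can tolerate, and how strong a variable must be to be retained. We consider a $k$-sparse expectile regression with $p$ covariates, $n\gtrsim k\log p$ observations and Huber contamination of small rate $\varepsilon$. The design is sub-Gaussian with unknown, well-conditioned covariance. The errors are sub-Gaussian with known overall scale and may be heteroscedastic, subject to a regularity condition at levels other than $1/2$. We give a polynomial-time procedure that works whenever $\varepsilon\lesssim\sqrt{n/\log p}/k$. Up to a factor $\log(1/\varepsilon)$, it retains every variable whose coefficient, in noise units, exceeds a multiple of
$$\sqrt{\frac{\log p}{n}}+\frac{k\log p}{n}+\varepsilon+\varepsilon k\sqrt{\frac{\log p}{n}}.$$
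For $k\le p^{1/2-\gamma}$ and at most $p^{1-\gamma}$ retained variables, the first three terms are necessary for every procedure, up to logarithms. Exponential time removes the fourth. Under the bipartite planted clique hypothesis, with $p$ polynomial in $n$, polynomial time cannot improve the fourth by a power of $n$. That term also disappears when all nonzero coefficients are large. Finally, low-degree lower bounds give evidence that beyond $\varepsilon\approx\sqrt n/k$ fast screening fails at every signal strength.

**Keywords:** feature screening; expectile regression; leverage points; breakdown point; planted clique

**MSC:** 62J07; 62F35; 68Q17

## 1. Introduction

Sure independence screening [1] ranks the covariates by their marginal association with the response. It can miss a variable that is marginally uncorrelated with the response but jointly important, and joint methods such as the sparse MLE [2] were designed to find such variables. Expectile regression [3] adds the ability to describe heterogeneous data, and high-dimensional versions are studied in [4,5]. Wu, Han and Wang [6] brought these ideas together. Their SRoWER method downweights suspicious observations and screens by iterative hard thresholding. Its simulations include outliers in the covariates, but its sure screening theorems concern uncontaminated data. This leaves open whether joint screening can be robust and fast at once, and at what price.

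Existing polynomial-time guarantees for sparse regression with arbitrary outliers cover two extremes. Trimming methods [7,8] work with about $k\log p$ observations, but require $\varepsilon\lesssim1/\sqrt k$ up to logarithms, however large $n$ is. Filtering methods [9–12] tolerate a constant fraction of outliers, but require $n\gtrsim k^2$. For example, Liu and Novikov [12] obtain $L_2$ error $O(\sigma\sqrt\varepsilon)$ when $n\gtrsim k^2\log p/\varepsilon$. On the negative side, Brennan and Bresler [13] used a partite variant of planted clique to show that $L_2$ error $t\sigma$ requires about $k^2\varepsilon^2/t^4$ observations, for certain ranges of the parameters. A related barrier for dense, ill-conditioned regression appears in [14]. These $L_2$ bounds do not determine how large a single coefficient must be to survive screening.

We propose a Filtered Weighted Expectile Regression (FiWER) procedure and prove corresponding lower bounds. Under the conditions of Sections 3 and 4, there are three conclusions.

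1. Polynomial time suffices up to $\varepsilon\asymp\sqrt{n/\log p}/k$, which joins the two extremes above. Time $p^{O(\ell)}$ multiplies this tolerance by $\sqrt\ell$, up to a constant level. Low-degree lower bounds match this trade-off up to logarithms.
2. When $k\gg\sqrt n$, the contamination bias of a *single coefficient* is about $\varepsilon$ with unlimited computation. In polynomial time it is about $\varepsilon k/\sqrt n$, assuming hardness of bipartite planted clique. The hard case is a marginally uncorrelated variable, the very case for which joint screening was introduced.
3. If all nonzero coefficients are large, an iterative hard thresholding scheme avoids this extra bias throughout the same range of $\varepsilon$.

Several ingredients are borrowed. Filtering the covariates before minimizing a Huber-type loss comes from [15], with sparse versions in [11,12]. The bias correction is modeled on [16], the term $k\log p/n$ is known for clean data [17], and the use of $\ell$-subsets to trade time for accuracy follows [18]. The main new results are the coordinatewise bound with its computational lower bound, and the third conclusion.

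Section 2 introduces the model and the weights. Section 3 presents the algorithm and its sure screening property. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Method

### 2.1. The Contaminated Expectile Model

Fix $\tau\in(0,1)$. Put $\omega(t)=|\tau-I(t\le0)|$ and $\psi(t)=\omega(t)t$. Under the clean distribution $P$,
$$y=x^T\beta+e,\qquad \mathbb E\{\psi(e)\mid x\}=0, \tag{1}$$
so $x^T\beta$ is the conditional $\tau$-expectile. The support $S$ of $\beta\in\mathbb R^p$ has at most $k$ elements, and the size of $\beta$ is unrestricted. The observations are i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is an arbitrary distribution on $\mathbb R^{p+1}$ that may depend on $P$.

Let $\sigma$ be the noise scale in Condition (A2) below. A screening rule returns a set $\widehat{\mathcal M}$ of at most $m$ variables. We call it **$\delta$-sure** if, for every admissible $(P,Q)$,
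$$\mathbb P\{j\in\widehat{\mathcal M}\}\ge3/4\quad\text{whenever }|\beta_j|\ge\delta\sigma .$$
The other coefficients may be arbitrarily small. Our lower bounds apply to this weak requirement, while our procedure retains all such variables simultaneously with $m=k$.

### 2.2. The Weights

Let $U$ be a working set with $|U|\le k$, and let $s\in(0,k]$ be a bound on the number of active variables outside $U$. Define the norm
$$N(v)=\max\{\|v\|_2,\ \|v_{U^c}\|_1/\sqrt s\},$$
and let $N^*$ be its dual. Note that $\|v\|_1\le2\sqrt k\,N(v)$.

An integer $\ell\in[1,k]$ controls the computing time. For a symmetric matrix $E$, let $\|E\|_{(\ell)}$ be the maximum of $u^TEv$ over $\ell$-sparse unit vectors $u,v$. Given covariates $x_1,\dots,x_n$, write $M(\pi)=n^{-1}\sum_i\pi_ix_ix_i^T$. The weights $\pi\in[0,1]^n$ solve
$$\min_{\pi,E}\|E\|_{(\ell)}\quad\text{subject to}\quad \sum_i(1-\pi_i)\le4\varepsilon n,\quad M(\pi)\preceq KI+E,\quad M(\pi)_{UU}\preceq2KI, \tag{2}$$
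where $K$ is the constant in Condition (A1). This is a semidefinite program of size polynomial in $n$ and $p^\ell$. In contrast to the weights in [6], these weights do not use the responses.

## 3. The FiWER and Sure Screening Property

In this section the sample consists of two halves of size $n$. Constants $c,C$ depend only on $(\tau,K)$ and may change from line to line. Set
$$\theta_s=s\sqrt{\frac{\log p}{\ell n}},\qquad r_s^2=\frac{k\log p}{n}+\varepsilon\log(1/\varepsilon)(1+\theta_s),$$
$$\delta_0=\sqrt{\frac{\log p}{n}}+\frac{k\log p}{n}+\varepsilon\log(1/\varepsilon).$$

### 3.1. The Algorithm

Let $T=C_T\sqrt{\log(1/\varepsilon)}$, and let $[t]_T$ denote $t$ clipped to $[-T,T]$. Put $\psi_T(t)=\psi([t]_{\sigma T})$, and let $\rho_T$ be the convex function with derivative $\psi_T$ and $\rho_T(0)=0$. The constants $C_T$ and $C_\lambda$ are taken sufficiently large.

**Fitting.** On the first half, compute the weights (2) and
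$$\hat\beta=\arg\min_b\Big\{\frac1n\sum_i\pi_i\rho_T(y_i-x_i^Tb)+\lambda\|b_{U^c}\|_1\Big\},\qquad\lambda=\frac{C_\lambda\sigma r_s}{\sqrt s}. \tag{3}$$

**Correction.** On the second half, compute the weights (2) afresh. For each $j$, with $\mathbf e_j$ the $j$th coordinate vector, solve
$$z^{(j)}=\arg\min_z N^*\Big(\frac1n\sum_iz_ix_i-\mathbf e_j\Big)\quad\text{subject to}\quad|z_i|\le T\pi_i,\quad\sum_iz_i^2\le2Kn. \tag{4}$$
Then set
$$\tilde\beta_j=\hat\beta_j+\frac1{n\hat\omega}\sum_iz^{(j)}_i\psi_T(y_i-x_i^T\hat\beta),\qquad\hat\omega=\frac1n\sum_i\omega(y_i-x_i^T\hat\beta). \tag{5}$$

**Screening.** Let $\widehat{\mathcal M}$ index the $k$ largest values of $|\tilde\beta_j|$.

The *one-pass FiWER* uses $(U,s)=(\emptyset,k)$. The *iterated FiWER* starts from the same pair. While $s\ge1/\delta_0$, it solves (3), replaces $U$ by the indices of the $k$ largest $|\hat\beta_j|$, and halves $s$. It then runs the three steps with the final pair. All the programs are convex, and both versions take time polynomial in $n$ and $p^\ell$. As usual, we disregard numerical precision.

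### 3.2. Sure Screening Property

We use the following conditions. The quantities $K,\sigma,k,\varepsilon$ are inputs to the procedure.

**(A1)** The eigenvalues of $\Sigma=\mathbb E\,xx^T$ lie in $[1/K,K]$, and $u^Tx$ has sub-Gaussian norm at most $K$ for every unit vector $u$.

**(A2)** Given $x$, the error $e$ has sub-Gaussian norm at most $K\sigma$.

**(A3)** Either $\tau=1/2$, or $\mathbb P(e>0\mid x)$ is constant and $\mathbb P(|e|\le\sigma t\mid x)\le Kt$ for all $t>0$.

**(A4)** For a sufficiently small constant $c_0=c_0(\tau,K)$,
$$\frac{\log p}{n}\le\varepsilon\le c_0,\qquad\frac{k\log p}{n}\le c_0,\qquad\varepsilon k\sqrt{\frac{\log p}{\ell n}}\le c_0 .$$

Condition (A1) does not require $\Sigma^{-1}$ to be sparse. Conditions (A2) and (A3) cover errors $e=g(x)\xi$, where $\xi$ is independent of $x$, sub-Gaussian and of bounded density, and the unknown scale function $g$ is bounded above and away from zero. The lower bound on $\varepsilon$ in (A4) is harmless: raising $\varepsilon$ to $\log p/n$ enlarges the model without changing the order of the bounds. The essential requirement is the last one.

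**Theorem 1.** *Under (A1), (A2) and (A4), with probability at least $1-C/p-C/n$ the following holds simultaneously for all $(U,s)$ with $|S\setminus U|\le s$. Every solution of (3) satisfies*
$$N(\hat\beta-\beta)\le C\sigma r_s .$$

For $\ell=1$, $s=k$ and $k\ge\sqrt n$, the contamination part of the squared error is $\varepsilon k/\sqrt n$ up to logarithms. This is the barrier of [13]. The next theorem shows that each coordinate can be estimated at the *square* of the $L_2$ rate, plus the parametric term.

**Theorem 2.** *Under (A1)–(A4), with probability at least $1-C/p-C/n$, the one-pass FiWER satisfies*
$$\|\tilde\beta-\beta\|_\infty\le C\sigma\delta_\ell,\qquad\delta_\ell=\delta_0+\varepsilon\log(1/\varepsilon)\,k\sqrt{\frac{\log p}{\ell n}} .$$
*On this event $\widehat{\mathcal M}$ contains every $j$ with $|\beta_j|>2C\sigma\delta_\ell$.*

Taking $\ell=1$ gives a polynomial-time procedure. Taking $\ell=k$ gives $\delta_k\le2\delta_0$ for every small constant $\varepsilon$, in time exponential in $k$. Under the classical minimum signal condition, the extra term can be removed without more time.

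**Theorem 3.** *Assume (A1)–(A4) and $\min_{j\in S}|\beta_j|\ge C_*\sigma\delta_0$, with $C_*=C_*(\tau,K)$ sufficiently large. With probability at least $1-C/p-C/n$, the iterated FiWER satisfies*
$$S\subset\widehat{\mathcal M}\qquad\text{and}\qquad S=\{j:|\tilde\beta_j|>C_*\sigma\delta_0/2\}.$$

## 4. Optimality

In this section the sample size is $n$, and the admissible models are those satisfying (1) and (A1)–(A3). We fix $\gamma\in(0,1/2)$ and take $K$ larger than a constant depending on $\tau$. All the hard instances have Gaussian covariates and homoscedastic Gaussian errors.

### 4.1. Arbitrary Procedures

**Theorem 4.** *There is $c=c(\gamma)>0$ with the following property. If $n,p$ are large, $2\le k\le p^{1/2-\gamma}$, $k\log p\le n$, $m\le p^{1-\gamma}$ and $\varepsilon\le1/2$, then no rule is $\delta$-sure for*
$$\delta=c\Big(\sqrt{\frac{\log p}{n}}+\frac{k\log p}{n}+\frac{\varepsilon}{\log n}\Big).$$

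In this range, $\delta_0$ is therefore the statistical screening boundary up to logarithms.

### 4.2. Polynomial-Time Procedures

We use the following hypothesis, which is among those stated in [13]. It requires no partite structure.

**Bipartite planted clique (BPC).** Let $n$ and $p'$ be polynomially related, with $\kappa=o(\sqrt n)$ and $k'=o(\sqrt{p'})$. Consider an $n\times p'$ matrix of independent uniform signs, and the same matrix with a uniformly chosen $\kappa\times k'$ submatrix set to $+1$. No randomized polynomial-time test distinguishes them with error probabilities summing to at most $1/2$ for all large $n$.

**Theorem 5.** *Assume BPC. Let $p$ and $n$ be polynomially related, $2\le k\le p^{1/2-\gamma}$, $n^{-1/2}\le\varepsilon\le1/2$ and $m\le p/8$. Then no polynomial-time rule is $\delta$-sure for all large $n$ with*
$$\delta=\min\{1/5,\ \varepsilon kn^{-1/2-\gamma}\}.$$

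For $\varepsilon<n^{-1/2}$, the term $\varepsilon k/\sqrt n$ is already dominated by the bound of Theorem 4. As an illustration, take $p=n^2$, $k=n^{0.6}$, $m=n$ and $\varepsilon=n^{-0.2}$. The statistical boundary is $n^{-0.2+o(1)}$, whereas under BPC the polynomial-time boundary is $n^{-0.1+o(1)}$.

The instance in Theorem 5 contains many weak coefficients besides the hidden one. Theorem 3 shows that some such feature is unavoidable.

### 4.3. The Computational Breakdown Point

Let $J$ be a uniformly random index known to a tester. Under $\mathbb Q_0$, the data have independent standard normal coordinates, apart from a fixed shift of $y$, and are independent of $J$. Under $\mathbb Q_1$, they come from a random admissible model in which $|\beta_J|\ge\delta\sigma$. A $\delta$-sure rule with $m\le p/8$ distinguishes the two through the event $\{J\in\widehat{\mathcal M}\}$.

Let $\mathrm{Adv}_D$ be the supremum of $\mathbb E_1f/(\mathbb E_0f^2)^{1/2}$ over polynomials $f$ of degree at most $D$ in the data, with coefficients depending on $J$. The conclusion $\mathrm{Adv}_D\to1$ is commonly taken as evidence against tests running in time $\exp(D/\mathrm{polylog})$ [19]. It is a theorem about polynomials only.

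**Theorem 6.** *Let $2\le k\le\min(n,\sqrt p)$ and $\varepsilon\le1/2$. In each of the following cases there is such a $\mathbb Q_1$ with $\mathrm{Adv}_D\to1$.*

*(i) $D\le n\varepsilon^2$, $\delta\le1/5$ and $\delta=o(\varepsilon k/\sqrt{nD})$.*

*(ii) $\varepsilon k/\sqrt{nD}\to\infty$, with $\delta$ arbitrarily large. Here one can take $\Sigma=I$ and all nonzero coefficients at least $\delta\sigma$.*

With $D$ in the role of $\ell$, part (i) matches the extra term of Theorem 2, and part (ii) matches the last requirement of (A4), both up to logarithms.

## 5. Conclusions

Under the conditions above, a fast joint screening procedure tolerates a fraction of about $\sqrt n/k$ of arbitrary outliers, up to a small constant level. Within that range it attains the signal level $\delta_0$ if all active variables are strong. Otherwise it pays about $\varepsilon k/\sqrt n$, and under BPC this cost is unavoidable. Beyond that range, the low-degree evidence is that no signal strength helps.

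We have not removed the logarithmic gaps or treated an unknown noise scale. We also do not claim that the term $k\log p/n$ is necessary under the minimum signal condition of Theorem 3.

## Appendix A

For Theorems 1–3, rescale so that $\sigma=1$. In each half, generate clean observations $(x_i^\circ,y_i^\circ)$ with errors $e_i$ for all $i\le n$, and then replace those in an independent random set $O$ by draws from $Q$. Write
$$\Sigma^\circ=n^{-1}\sum_ix_i^\circ x_i^{\circ T},\qquad\Omega_j=\Sigma^{-1}\mathbf e_j,\qquad\bar\pi_i=\pi_iI(i\notin O).$$
By sub-Gaussianity, $C_T$ can be chosen so that
$$\mathbb E\{(|e|+1-T)_+\mid x\}\le\varepsilon,\qquad\mathbb P(|e|>T/2)\le\varepsilon,\qquad\|\mathbb E\,[\Omega_j^Tx]_T\,x-\mathbf e_j\|_2\le\varepsilon. \tag{A.1}$$
The constant $c_0$ is chosen after $C_T$ and $C_\lambda$.

**Lemma A1.** *With probability at least $1-C/p-C/n$, each half satisfies the following.*

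*(a) $|O|\le4\varepsilon n$.*

*(b) $\|\Sigma^\circ-\Sigma\|_{(h)}\le C\sqrt{h\log p/n}$ for $h\in\{\ell,k\}$.*

*(c) For all $j$, $n^{-1}\sum_i(\Omega_j^Tx_i^\circ)^2\le2K$. Moreover, each of the vectors*
$$g=n^{-1}\sum_i\psi_T(e_i)x_i^\circ\qquad\text{and}\qquad g=n^{-1}\sum_i[\Omega_j^Tx_i^\circ]_T\,x_i^\circ-\mathbf e_j$$
*satisfies $|g^Tv|\le C(\sqrt{\log p/n}\,\|v\|_1+\varepsilon\|v\|_2)$ for all $v$.*

*(d) There are constants $c_1,C_1,c_2>0$ such that, for every unit vector $u$ with $\|u\|_1\le6\sqrt k$, at least $c_2n$ indices satisfy $c_1\le|u^Tx_i^\circ|\le C_1$ and $|e_i|\le T/2$.*

**Proof.** Part (a) is Chernoff's bound, since $\varepsilon n\ge\log p$. Part (b) follows from Bernstein's inequality for sub-exponential variables and a union bound over $1/4$-nets of the $h$-sparse unit vectors, which have at most $(9p)^h$ points [20].

For (c), Bernstein's inequality and a union bound show that all the averages involved are within $C\sqrt{\log p/n}$ of their means, coordinatewise. Also $\mathbb E(\Omega_j^Tx)^2\le K$, and (1) and (A.1) give $\|\mathbb Eg\|_2\le C\varepsilon$.

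For (d) we use the small-ball method [21]. By (A1) and the Paley–Zygmund inequality, constants can be chosen so that $\mathbb P(2c_1\le|u^Tx|\le C_1/2)\ge3c_2$ for all unit $u$. Take a Lipschitz function $\chi$ with
$$I(2c_1\le|t|\le C_1/2)\le\chi(t)\le I(c_1\le|t|\le C_1).$$
Symmetrization and contraction bound the expected supremum of $|n^{-1}\sum_i\chi(u^Tx_i^\circ)-\mathbb E\chi(u^Tx)|$, over the stated $u$, by $C\sqrt{k\log p/n}\le c_2/2$. By the bounded differences inequality, the supremum is at most $c_2$ with probability $1-e^{-cn}$. Finally, by (A.1) and Hoeffding's inequality, at most $c_2n$ errors exceed $T/2$ in absolute value, with probability $1-e^{-cn}$. □

These events do not involve $(U,s)$. We work on them from now on.

**Lemma A2.** *For every $(U,s)$, program (2) is feasible, and its solution satisfies, for all $v$,*
$$\frac Tn\sum_{i\in O}\pi_i|x_i^Tv|+\frac Tn\sum_i(1-\bar\pi_i)|x_i^{\circ T}v|\le Cr_sN(v). \tag{A.2}$$

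**Proof.** Take $\pi_i=I(i\notin O)$ and $E=\Sigma^\circ-\Sigma$. Then $M(\pi)\preceq\Sigma^\circ\preceq KI+E$, and $\Sigma^\circ_{UU}\preceq2KI$ by Lemma A1(b) with $h=k$. So the program is feasible, and its solution has $\|E\|_{(\ell)}\le C\sqrt{\ell\log p/n}$.

Let $N(v)\le1$ and $u=v_{U^c}$. Split $u$ into blocks $u_b$ of size $\ell$, in decreasing order of magnitude. Then
$$\sum_b\|u_b\|_2\le\|u\|_2+\|u\|_1/\sqrt\ell\le1+\sqrt{s/\ell}.$$
Consequently,
$$v^TM(\pi)v\le2v_U^TM(\pi)v_U+2u^TM(\pi)u\le6K+2\big(1+\sqrt{s/\ell}\big)^2\|E\|_{(\ell)}\le C(1+\theta_s).$$
The same bound holds for $v^T\Sigma^\circ v$. Since $|O|\le4\varepsilon n$ and $\sum_i(1-\bar\pi_i)\le8\varepsilon n$, the Cauchy–Schwarz inequality bounds the left side of (A.2) by $CT\sqrt{\varepsilon(1+\theta_s)}\le Cr_s$. □

**Proof of Theorem 1.** Let $L$ be the weighted loss in (3). Write
$$L(\beta+\Delta)-L(\beta)=-G^T\Delta+B(\Delta),$$
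where $G=-\nabla L(\beta)$ and $B\ge0$ is a weighted sum of Bregman divergences of $\rho_T$. We have
$$G=\frac1n\sum_i\psi_T(e_i)x_i^\circ-\frac1n\sum_i(1-\bar\pi_i)\psi_T(e_i)x_i^\circ+\frac1n\sum_{i\in O}\pi_i\psi_T(y_i-x_i^T\beta)x_i .$$
Since $|\psi_T|\le T$, Lemma A1(c) and (A.2) give $|G^T\Delta|\le C_2r_sN(\Delta)$ for a constant $C_2$. Take $C_\lambda=2C_2$; any larger constant works in the same way.

Suppose that the objective of (3) at $\beta+\Delta$ is no larger than at $\beta$. Put $A=\|\Delta_{U^c}\|_1/\sqrt s$. Because $|S\setminus U|\le s$,
$$\|\beta_{U^c}+\Delta_{U^c}\|_1-\|\beta_{U^c}\|_1\ge\sqrt s\,(A-2\|\Delta\|_2).$$
Therefore
$$B(\Delta)+2C_2r_s(A-2\|\Delta\|_2)\le C_2r_s(A+\|\Delta\|_2).$$
It follows that
$$N(\Delta)\le5\|\Delta\|_2,\qquad\|\Delta\|_1\le6\sqrt k\,\|\Delta\|_2,\qquad B(\Delta)\le5C_2r_s\|\Delta\|_2. \tag{A.3}$$

Suppose also that $0<\|\Delta\|_2\le T/(2C_1)$, and apply Lemma A1(d) to $u=\Delta/\|\Delta\|_2$. At each index it supplies, both $e_i$ and $e_i-x_i^{\circ T}\Delta$ lie in $[-T,T]$. On that interval $\rho_T$ is strongly convex with constant $\tau\wedge(1-\tau)$. These indices have total $\bar\pi$-weight at least $(c_2-8\varepsilon)n\ge c_2n/2$. Hence $B(\Delta)\ge c\|\Delta\|_2^2$, and (A.3) gives $\|\Delta\|_2\le Cr_s$.

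By (A4), $Cr_s<T/(2C_1)$. The set of $\Delta$ at which the objective is no larger than at $\beta$ is convex and contains $0$. We have shown that it misses the sphere of radius $T/(2C_1)$, so it lies inside that sphere. Thus a minimizer exists, and every minimizer satisfies $N(\hat\beta-\beta)\le Cr_s$. □

**Lemma A3.** *Assume (A1)–(A4). Suppose that $(U,s)$ and $\hat\beta$ depend only on the first half, and that $N(\hat\beta-\beta)\le Cr_s$. Then, with conditional probability at least $1-C/p-C/n$,*
$$\|\tilde\beta-\beta\|_\infty\le C\big(\sqrt{\log p/n}+r_s^2\big).$$

**Proof.** Put $\Delta=\beta-\hat\beta$, $t_i=x_i^T\Delta$ and $\bar\omega=\mathbb E\,\omega(e)$.

*Step 1: balance.* The vector $z_i=\bar\pi_i[\Omega_j^Tx_i^\circ]_T$ is feasible in (4). By Lemma A1(c) and (A.2), its objective value is at most $Cr_s$. Hence the solution $z=z^{(j)}$ satisfies $|n^{-1}\sum_iz_it_i-\Delta_j|\le Cr_s^2$. As $|z_i|\le T\pi_i$, (A.2) bounds the contribution of $O$ to this sum by $Cr_s^2$. Thus
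$$\Big|\frac1n\sum_{i\notin O}z_it_i-\Delta_j\Big|\le Cr_s^2. \tag{A.4}$$

*Step 2: linearization.* Let $\mu_x(t)=\mathbb E\{\psi_T(e+t)\mid x\}$. We claim that, for all $t$,
$$|\mu_x(t)-\bar\omega t|\le\varepsilon+Ct^2. \tag{A.5}$$
For $|t|\le1$, removing the clipping changes $\mu_x(t)$ by at most $\varepsilon$, by (A.1). Moreover,
$$|\psi(e+t)-\psi(e)-\omega(e)t|\le|2\tau-1|\,|t|\,I(|e|\le|t|).$$
Now (1) and (A3) give (A.5), because $\mathbb E\{\omega(e)\mid x\}=\bar\omega$. For $|t|>1$, use $|\mu_x(0)|\le\varepsilon$ and the fact that $\psi_T$ is 1-Lipschitz.

The vector $\Delta$ is independent of the second half. Chebyshev's inequality therefore gives $n^{-1}\sum_i(x_i^{\circ T}\Delta)^4\le C\|\Delta\|_2^4$ with probability $1-C/n$. Combining this with $\sum_iz_i^2\le2Kn$, the Cauchy–Schwarz inequality, (A.4) and (A.5), we obtain
$$\Big|\frac1n\sum_{i\notin O}z_i\mu_{x_i}(t_i)-\bar\omega\Delta_j\Big|\le Cr_s^2 .$$

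*Step 3: noise.* Condition further on $O$ and on all the covariates of the second half. This fixes every $z^{(j)}$, since (2) and (4) do not use the responses of that half. For $i\notin O$, the variables $\psi_T(e_i+t_i)-\mu_{x_i}(t_i)$ are independent and centered. They have bounded sub-Gaussian norm because $\psi_T$ is 1-Lipschitz. Hence, with probability $1-C/p$, their $z^{(j)}$-weighted averages are at most $C\sqrt{\log p/n}$ in absolute value for all $j$.

The outliers contribute at most $4\varepsilon T^2\le Cr_s^2$ to the average in (5). Therefore
$$\Big|\frac1n\sum_iz_i^{(j)}\psi_T(y_i-x_i^T\hat\beta)-\bar\omega\Delta_j\Big|\le C\big(\sqrt{\log p/n}+r_s^2\big).$$

*Step 4: normalization.* If $\tau=1/2$, then $\hat\omega=\bar\omega$. Otherwise, (A3) and Hoeffding's inequality give, with probability $1-C/p$,
$$|\hat\omega-\bar\omega|\le4\varepsilon+K\,\mathbb E|x^T\Delta|+C\sqrt{\log p/n}\le Cr_s .$$
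Since $\hat\omega\ge\tau\wedge(1-\tau)$, we have $|(\bar\omega/\hat\omega-1)\Delta_j|\le Cr_s^2$. Substitution in (5) proves the lemma. □

**Proof of Theorem 2.** Apply Theorem 1 and Lemma A3 with $(U,s)=(\emptyset,k)$, noting that $\sqrt{\log p/n}+r_k^2=\delta_\ell$. If $|\beta_j|>2\|\tilde\beta-\beta\|_\infty$, then $|\tilde\beta_j|$ exceeds $|\tilde\beta_l|$ for every $l\notin S$. Since $|S|\le k$, it follows that $j\in\widehat{\mathcal M}$. □

**Proof of Theorem 3.** Both $\varepsilon\log(1/\varepsilon)$ and $\sqrt{\log p/n}$ are at most $\delta_0$. Hence
$$r_s^2\le\delta_0+s\delta_0^2. \tag{A.6}$$
We show by induction that $|S\setminus U|\le s$ at every iteration. This is true initially. Suppose that it holds and that $s\ge1/\delta_0$. Let $U'$ index the $k$ largest $|\hat\beta_j|$.

Since $|U'|=k\ge|S|$, each $j\in S\setminus U'$ can be paired with a distinct $l\in U'\setminus S$. For such a pair $|\hat\beta_l|\ge|\hat\beta_j|$, so
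$$(\hat\beta_j-\beta_j)^2+\hat\beta_l^2\ge\beta_j^2/2\ge C_*^2\delta_0^2/2 .$$
Theorem 1 holds uniformly in $(U,s)$, so it applies to the current pair. With (A.6), it gives
$$|S\setminus U'|\le\frac{Cr_s^2}{C_*^2\delta_0^2}\le\frac C{C_*^2}\Big(\frac1{\delta_0}+s\Big)\le\frac s2$$
for large $C_*$. This completes the induction.

After $O(\log n)$ iterations, $s<1/\delta_0$, and then $r_s^2\le2\delta_0$. Theorem 1 and Lemma A3 give $\|\tilde\beta-\beta\|_\infty\le C\delta_0<C_*\delta_0/2$, which implies both conclusions. □

In each construction below, the clean regression error is centered Gaussian with a known variance. Subtracting its $\tau$-expectile from all the responses, under the null as well, makes (1) hold. We suppress this fixed shift.

**Lemma A4.** *Let $0<a\le1/2$. Let $v$ be a unit vector with $k-1$ equal positive entries, none of them at $J$, and zeros elsewhere. Let $x_J,y$ be independent standard normals and, given these, let*
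$$x_{-J}\sim N\big(a(x_J+y)v,\ I\big).$$
*This is an admissible clean model with $\sigma=1$ and $|\beta_J|=a^2/(1+a^2)$.*

**Proof.** Write $v^Tx-ax_J=ay+Z$, where $Z$ is standard normal and independent of $(x_J,y)$. Gaussian conditioning gives
$$\beta=\frac{av-a^2\mathbf e_J}{1+a^2},$$
with error variance $1/(1+a^2)$. On the span of $\mathbf e_J$ and $v$, the covariance of $x$ is $\begin{pmatrix}1&a\\a&1+2a^2\end{pmatrix}$, whose eigenvalues lie in $[1/2,2]$. On the orthogonal complement it is the identity. □

We also need the overlap $H$ of two independent uniform $(k-1)$-subsets of a set of size $p-1$. Hoeffding's comparison with sampling with replacement gives, for $t\ge0$,
$$\mathbb Ee^{tH}\le\exp\{(k-1)^2(e^t-1)/(p-1)\}. \tag{A.7}$$

**Proof of Theorem 4.** It suffices to treat the three terms separately. Let $P_0$ be the standard normal law of $(x,y)$, and let $J$ be uniform. Under $P_0$, we have $\mathbb P(J\in\widehat{\mathcal M})\le m/p\to0$.

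*First term.* Let $P_J$ be the model $y=\delta x_J+Z$ with $x\sim N(0,I)$. The Kullback–Leibler divergence of its sample from the null sample is $n\delta^2/2$. Fano's inequality gives
$$\mathbb P(J\in\widehat{\mathcal M})\le\frac{n\delta^2/2+\log2}{\log(p/m)},$$
which is less than $3/4$ when $\delta=c\sqrt{\log p/n}$.

*Second term.* Use Lemma A4 with a uniformly random support for $v$ and $a^2=ck\log p/n$, as in [17]. The likelihood ratios for $v$ and $v'$ have inner product
$$(1-4a^2v^Tv')^{-n/2}\le\exp\{4na^2H/(k-1)\}.$$
For small $c$, (A.7) bounds its expectation by $\exp(2p^{-\gamma})$. The chi-squared divergence of the mixture from the null therefore tends to zero for each $J$, and $\mathbb P(J\in\widehat{\mathcal M})\to0$.

*Third term.* Take $P_J$ as for the first term, with $\delta=c\varepsilon/\log n$, and take $Q$ proportional to $(P_0-(1-\varepsilon)P_J)_+$. The total variation distance between $(1-\varepsilon)P_J+\varepsilon Q$ and $P_0$ is
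$$\int((1-\varepsilon)P_J-P_0)_+\le P_J(\delta x_Jy>\varepsilon)\le2n^{-2},$$
because $x_Jy$ is sub-exponential. Again $\mathbb P(J\in\widehat{\mathcal M})\to0$. □

**Proof of Theorem 5.** Put $\kappa=\lfloor n^{1/2-\gamma/2}\rfloor$, and take a BPC instance with $p'=p-1$ and $k'=k-1$. Denote its planted rows and columns by $R$ and $V$, and let $v=\mathbf 1_V/\sqrt{k-1}$. We transform the instance into a regression sample.

*Step 1: Gaussian entries.* This step follows [22]. Let $\phi$ be the standard normal density, and let $0<\nu\le c/\sqrt{\log n}$. Let $f_+$ be the density of $N(\nu,1)$ conditioned on $\{t:\phi(t-\nu)\le\frac32\phi(t)\}$. This event has probability at least $1-e^{-c'/\nu^2}\ge3/4$, so $f_-=2\phi-f_+$ is a density. Replace each entry $\pm1$ by a draw from $f_\pm$, using rejection sampling.

Under the null, the resulting matrix $W$ has i.i.d. standard normal entries. Under the alternative, for small $c$, it is within total variation $o(1)$ of $\nu\mathbf 1_R\mathbf 1_V^T$ plus such a matrix.

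*Step 2: mixing the rows.* This step adapts the Bernoulli rotations of [13]. A sparse random matrix takes the place of their block designs, so no partition of the rows is needed. Let $B$ be an $n\times n$ matrix of independent Bernoulli$(q)$ entries, where $q=\varepsilon/\kappa$. Since $nq\ge1$, the matrix Bernstein inequality [20] shows that
$$A=\frac{q\mathbf 1\mathbf 1^T-B}{h},\qquad h=C\sqrt{nq}\,\log n,$$
has operator norm at most one with probability $1-o(1)$. On this event set
$$X=AW+(I-AA^T)^{1/2}Z',$$
where $Z'$ is a fresh standard normal matrix. Given $B$, the noise in $X$ is again i.i.d. standard normal.

Under the alternative, up to total variation $o(1)$, row $i$ of $X$ has mean
$$\frac{\nu\sqrt{k-1}}{h}(\varepsilon-b_i)\,v,\qquad b_i=\sum_{l\in R}B_{il}.$$
The $b_i$ are i.i.d., and $\mathbb P(b_i=0)=(1-q)^\kappa\ge1-\varepsilon$.

*Step 3: the response and the hidden variable.* Draw $J$ uniformly, and draw independent standard normals $x_{iJ},y_i$. Put $\zeta_i=(x_{iJ}+y_i)/(4\sqrt{\log n})$. With probability $1-o(1)$, all $|\zeta_i|\le1$. Fill the remaining coordinates with
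$$x_{i,-J}=\zeta_iX_i+\sqrt{1-\zeta_i^2}\,Z_i'',$$
where the $Z_i''$ are fresh standard normal vectors. If one of the two high-probability events fails, the test answers arbitrarily.

Under the null, up to total variation $o(1)$, the sample is standard normal and independent of $J$. Under the alternative, given $(R,V,J)$ and up to the same error, it is i.i.d. with
$$x_{i,-J}\mid(x_{iJ},y_i,b_i)\sim N\big(a(1-b_i/\varepsilon)(x_{iJ}+y_i)v,\ I\big),\qquad a=\frac{\nu\varepsilon\sqrt{k-1}}{4h\sqrt{\log n}}.$$
The observations with $b_i=0$ follow the model of Lemma A4. The sample is therefore an $\varepsilon$-contamination of that model.

By the choice of $\nu$, we can obtain any positive value
$$a^2\le\frac{c\,\varepsilon k\kappa}{n\log^4n}.$$
For large $n$ this includes $a^2=\delta/(1-\delta)\le1/4$, for which $|\beta_J|=\delta$.

Run a $\delta$-sure rule, and declare a planted submatrix if $J\in\widehat{\mathcal M}$. The two error probabilities are at most $1/8+o(1)$ and $1/4+o(1)$. A polynomial-time rule would therefore contradict BPC. □

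**Proof of Theorem 6.** Both constructions cancel the conditional mean along a hidden direction, an idea used for regression in [23].

For (i), use Lemma A4 with a uniformly random support for $v$ and $a^2=\delta/(1-\delta)$. Put $w=(x_J,y)$ and $t=a(x_J+y)$. The outliers have the same law of $w$, but $x_{-J}$ has conditional mean $-(1-\varepsilon)tv/\varepsilon$ and identity covariance.

For (ii), let $v$ have $k$ equal positive entries, one at $J$ and the others placed uniformly. Put $w=y\sim N(0,1)$ and $t=by$, where $0<b<1$. Clean observations have $x\mid y\sim N(tv,I-b^2vv^T)$, and outliers have $x\mid y\sim N(-(1-\varepsilon)tv/\varepsilon,I)$. The clean model has $\Sigma=I$, $\beta=bv$ and $\sigma=\sqrt{1-b^2}$. Thus the ratios $|\beta_j|/\sigma$, $j\in S$, can be made arbitrarily large. In this case put $a=1$, and note that $D\le n\varepsilon^2$ eventually, because $k\le n$.

Let $h_r$ be the orthonormal Hermite polynomials. Define
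$$c_r(w)=\mathbb E\{h_r(v^Tx)\mid w\},\qquad g_r=\mathbb E\,c_r(w)^2 .$$
In both cases $g_0=1$ and $g_1=0$. A $N(\mu,1)$ variable has $\mathbb Eh_r=\mu^r/\sqrt{r!}$, and the clean component in (ii) has conditional expectation $b^rh_r(y)$. Using $(2r-1)!!\le2^rr!$, we obtain in both cases
$$g_r\le4\varepsilon^2u^r\quad(r\ge2),\qquad u=4a^2/\varepsilon^2. \tag{A.8}$$

Enlarge the class of tests by allowing arbitrary square-integrable dependence on $w_1,\dots,w_n$. The law of these variables is the same under both hypotheses. Expand the remaining variables in Hermite polynomials. For a multi-index $\alpha$ with $|\alpha|=r$, one observation has conditional Hermite coefficient $c_r(w)\sqrt{r!/\alpha!}\,v^\alpha$. Parseval's identity and the multinomial theorem then give
$$\mathrm{Adv}_D^2\le\sum_{d=0}^D\mathbb E(v^Tv')^d\ [\xi^d]\Big(\sum_{r\ge0}g_r\xi^r\Big)^n, \tag{A.9}$$
where $v'$ is an independent copy of $v$ given $J$, and $[\xi^d]$ extracts a coefficient.

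In both cases $0\le v^Tv'\le(1+H)/(k-1)$. Since $k^2\le p$, (A.7) gives $\mathbb Ee^{1+H}\le16$. Hence
$$\mathbb E(v^Tv')^d\le16(2d/k)^d .$$

A product contributing to the coefficient in (A.9) has $i\le d/2$ nonconstant factors, because $g_1=0$. The integer $d$ has at most $2^d$ compositions. By (A.8), for $2\le d\le D\le n\varepsilon^2$, the coefficient is therefore at most
$$(2u)^d\sum_{i\le d/2}\frac{(4n\varepsilon^2)^i}{i!}\le(2u)^d\Big(\frac{8\mathrm e\,n\varepsilon^2}{d}\Big)^{d/2}.$$
Substitution in (A.9) yields
$$\mathrm{Adv}_D^2\le1+16\sum_{d=2}^D\Big(\frac{Ca^2\sqrt{nD}}{\varepsilon k}\Big)^d .$$
In each case the ratio in parentheses tends to zero. Since $\mathrm{Adv}_D\ge1$, the theorem follows. □
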